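# On Learning the Optimal Filter of Unknown Nonlinear Systems with Selective State-Space Models of Subpolynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing generalization bounds for selective state-space models (SSMs) compare a trained filter with the best SSM in its class. They leave open whether any SSM of reasonable size approaches the optimal filter of an unknown nonlinear system. We show that one does. For a horizon $T$, we construct a stacked selective SSM with $T^{o(1)}$ states and $T^{o(1)}$ operations per step. On every stable system with additive Gaussian process and measurement noise, its mean-squared error at time $t$ is within $T^{o(1)}/\min\{t,T\}$ of that of the optimal nonlinear filter. No smoothness or observability is required. After an unannounced switch of the dynamics, the same bound holds with time counted from the switch. We also show that the minimax cumulative log-loss regret for Lipschitz contractive systems with $n$ states and $m$ outputs has exact order $(\log T)^{2n+m+1}$.

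## I. INTRODUCTION

Classical filters need a model of the system. Sequence models offer an alternative: they read the outputs of an unfamiliar system and adapt to it in context. Tang, Ildiz, Kurt, Oymak, and Ozay [1] study this approach for selective SSMs [2], following similar work on transformers [3]. Experiments on nonlinear systems appear in [4].

The theory in [1], [3] covers stable nonlinear systems with unknown dynamics, an unknown output map, and Gaussian noise. Its benchmark is the best model in the training class. For a user, the relevant benchmark is the optimal filter that knows the system, and there are reasons to doubt that a small SSM can approach it. The optimal filter is generally infinite-dimensional. The unknown maps are nonparametric, and even ordinary Lipschitz regression in dimension $n$ has the slow rate $t^{-2/(n+2)}$ [5]. Learning with hidden states is also often computationally hard.

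Positive results have relied on more structure. The Kalman filter of an unknown linear system can be learned with polylogarithmic regret [6], and in-context learning of linear systems is analyzed in [7], [8]. Spectral filtering handles deterministic nonexpansive systems, with bounds that depend on an observability constant [9]. The cost of truncating the context of a known model is studied in [10], [11].

The closest work is that of Han, Jiang, and Wu [12]. For hidden Markov models (HMMs) with $S$ states and $A$ symbols, they attain the optimal prediction risk in time $T^{O(S^2+SA)}$. Their general polynomial-time predictor has risk $O(\log S\log A/\log T)$. Under cryptographic assumptions, they show that inverse polylogarithmic risk cannot be avoided in polynomial time once $S\ge(\log T)^{1+\epsilon}$. Discretizing a nonlinear system and treating it as a generic HMM therefore does not give an efficient filter with a fast rate.

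Our main result, Theorem 2, gives one explicit SSM for which
$$
\text{excess risk at time } t\ \le\ \frac{\Gamma}{\min\{\tau,T\}},\qquad
\Gamma=\exp\!\Big(C(\log T)^{1-\frac1{2n+m+2}}\Big)=T^{o(1)}. \tag{1}
$$
Here $\tau$ is the time since the dynamics last changed. The state dimension and the work per step are also at most $\Gamma$. The rate is optimal up to the factor $\Gamma$, and $T$ predictions take almost linear time. To our knowledge, no polynomial-time method of any architecture was known to attain a nearly parametric rate on this class.

The proof first represents each system exactly as a countable HMM with a known emission channel. The probability of a hidden path then depends only on its initial state and on the multiset of its transitions. Stability leaves only subpolynomially many relevant multisets, so learning the filter becomes a small convex problem. Section III carries out this argument and determines the statistical limit for log-loss. Section IV relates the results to the settings tested in [1].

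*Specific Notation:* $\|\cdot\|$ is the Euclidean norm, $\|v\|_H^2=v^\top Hv$, and $\odot$ is the entrywise product. We write $\phi$ for the standard Gaussian density, TV for total variation distance, and $y_{a:b}=(y_a,\dots,y_b)$. Throughout, $d=2n+m$ and $L=\log T$. Unless stated otherwise, constants $C,c>0$ depend only on $n$, $m$, and the constant $K$ of Assumption 1. They may change from line to line.

## II. PRELIMINARIES AND PROBLEM SETUP

### A. The SSM Architecture

We use a stack of diagonal selective layers,
$$
h_t^j=a_t^j\odot h_{t-1}^j+b_t^j,\qquad h_0^j=0. \tag{2}
$$
The gate $a_t^j$ has entries in $[0,1]$. Both $a_t^j$ and $b_t^j$ are memoryless functions of $y_t$ and of the states of *lower* layers at times $t$ and $t-1$. The prediction $\hat y_{t+1}$ is a memoryless function of the states at time $t$. Each layer is thus linear in its own state, as in [2].

This class is larger than the single layer analyzed in [1]. It allows depth, gates equal to $0$ or $1$, and nonlinear maps between layers. We charge for these maps by counting all arithmetic operations, comparisons, and exponentials, with exact real arithmetic.

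### B. Filtering Problem

Consider
$$
x_{t+1}=f_t(x_t)+w_{t+1},\qquad y_t=g_t(x_t)+v_t,\qquad x_0=0, \tag{3}
$$
with independent noises $w_t\sim\mathcal N(0,I_n)$ and $v_t\sim\mathcal N(0,I_m)$. Other known positive variances reduce to this case by rescaling. The maps $f_t,g_t$ are deterministic, Borel measurable, and unknown. Write $u_t=f_t(x_t)$ and $s_t=g_t(x_t)$.

The optimal filter knows all these maps and predicts $y_t^\star=\mathbb E[y_t\mid y_{1:t-1}]$. The excess risk of a prediction $\hat y_t$ based on $y_{1:t-1}$ is
$$
\mathcal E_t=\mathbb E\|y_t-\hat y_t\|^2-\mathbb E\|y_t-y_t^\star\|^2=\mathbb E\|\hat y_t-y_t^\star\|^2 .
$$

**Assumption 1 (Stability).** For a known $K\ge1$ and every finite interval $I$ of times,
$$
\mathbb E\exp\Big(K^{-1}\sum_{t\in I}\big(\|u_t\|^2+\|s_t\|^2\big)\Big)\le e^{K|I|}.
$$

This holds for some $K$ whenever, for constants $C'$ and $\rho<1$,
$$
\|g_t(x)\|\le C'(1+\|x\|),\qquad \|x_t\|\le C'\Big(1+\sum_{i\le t}\rho^{t-i}\|w_i\|\Big). \tag{4}
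$$
Indeed, $u_t=x_{t+1}-w_{t+1}$, so Cauchy–Schwarz bounds the sum in Assumption 1 by $O(|I|)+\sum_ic_i\|w_i\|^2$, with $\max_i c_i=O(1)$ and $\sum_i c_i=O(|I|)$. The chi-squared moment generating function then gives the assumption.

The systems of [1] are time-invariant, with $f(0)=0$, $g(0)=0$, and $g$ Lipschitz. Trajectories driven by the same noise approach each other at rate $C_\rho\rho^t$. Setting the noises to zero one at a time gives (4). Condition (4) also holds if $\|f_t(x)\|\le\rho\|x\|+C'$ and $g_t$ has uniform linear growth. This permits discontinuous, multistable, and chaotic maps.

For $t\ge1$, define the energy $Q_t=\|u_{t-1}\|^2+\|x_t\|^2+\|s_t\|^2+\|y_t\|^2$. By Assumption 1 and the Cauchy–Schwarz and Markov inequalities, there is a constant $K_1\ge1$ such that
$$
\mathbb E\,e^{c\sum_{t\in I}Q_t}\le e^{C|I|},\qquad \mathbb P\Big(\sum_{t\in I}Q_t>K_1|I|\Big)\le e^{-|I|}. \tag{5}
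$$

## III. THEORETICAL ANALYSIS

The guarantee needs three ingredients: a discrete representation of (3), a small dictionary of output laws, and a way to fit dictionary weights using (2). We establish these in turn.

### A. An Exact Hidden Markov Representation

Fix $R_0\ge1$. For a vector $a$, let $R(a)$ be the smallest number of the form $2^jR_0$, $j\ge0$, that is at least $\|a\|_\infty$. The random *label* of a pair $a,b\in\mathbb R^p$ is $(R(a),R(b),\ell)$. Here $R=\max\{R(a),R(b)\}$, and the counts
$$
\ell_i\sim\mathrm{Poisson}\big((a_i+R)(b_i+R)\big),\qquad i=1,\dots,p,
$$
are independent.

**Lemma 1.** There are probability mass functions $\alpha(\cdot\mid a)$ and probability densities $\beta_\lambda$ such that
$$
\phi(b-a)\,\mathbb P(\text{label}=\lambda\mid a,b)=\alpha(\lambda\mid a)\,\beta_\lambda(b).
$$

*Proof.* Let $\lambda=(R_1,R_2,\ell)$ and $R=\max\{R_1,R_2\}$. Expand $(b_i-a_i)^2$ in the variables $a_i+R$ and $b_i+R$. The cross term cancels the exponential in the Poisson probability. The left side therefore equals $(2\pi)^{-p/2}\chi_1(a)\chi_2(b)/\prod_i\ell_i!$, where
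$$
\chi_j(x)=\mathbf 1\{R(x)=R_j\}\prod_i(x_i+R)^{\ell_i}e^{-(x_i+R)^2/2}.
$$
Set $\beta_\lambda=\chi_2/\int\chi_2$, and let $\alpha$ be the remaining factor. Integrating over $b$ and summing over $\lambda$ shows that $\alpha$ has total mass one. ∎

Discrete variables that make continuous ones conditionally independent are studied in [13]. We use this particular one because of its light tails.

Given a trajectory of (3), independently draw the label $\lambda_t$ of $(u_{t-1},x_t)$ and the label $\eta_t$ of $(s_t,y_t)$. By Lemma 1, the same joint law is obtained by sampling forward:
$$
\lambda_t\sim\alpha(\cdot\mid u_{t-1}),\quad x_t\sim\beta_{\lambda_t},\quad \eta_t\sim\alpha(\cdot\mid s_t),\quad y_t\sim\beta_{\eta_t}.
$$
The variables sampled before and after $\lambda_t$ are thus independent given $\lambda_t$. The outputs form an HMM with transitions
$$
P_t(\eta,\lambda'\mid\lambda)=\int\beta_\lambda(x)\,\alpha(\eta\mid g_t(x))\,\alpha(\lambda'\mid f_t(x))\,dx. \tag{6}
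$$
The emission densities $\beta_\eta$ do not depend on the system. Until Section III-E, we take $R_0=\lceil2\sqrt{K_1}\rceil$.

Exponential forgetting under drift conditions is well known [14]. We prove the form we need by a two-copy argument in the style of [15].

**Lemma 2.**

(a) For $t>k$, let $\bar y_t=\mathbb E[y_t\mid y_{t-k:t-1}]$. Then $\mathbb E\|y_t^\star-\bar y_t\|^2\le Ce^{-ck}$.

(b) Let $t,t'\ge1$, and suppose $f_i$ is the same map for all $i\in[t,t+k)\cup[t',t'+k)$. Then
$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\lambda_{t+k}\mid\lambda_t),\ \mathrm{Law}(\lambda_{t'+k})\big)\le Ce^{-ck}.
$$

*Proof.* **Step 1: Two copies meet.** Couple two trajectories of (3) in any way, and label them independently. Compare their state labels, position by position, along two intervals of length $k$.

By (5), with probability at least $1-2e^{-k}$, at least half of the positions have combined energy at most $4K_1\le R_0^2$. At such a position all four radii equal $R_0$, and the $2n$ Poisson means are at most $4R_0^2$. All counts then vanish, so the labels agree, with conditional probability at least $e^{-8nR_0^2}$. Hence the probability that the labels never agree is at most $Ce^{-ck}$.

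With independent copies, the coupling inequality for Markov chains gives (b).

**Step 2: Truncating the past.** Let $Y=y_{t-k:t-1}$ and $\tilde y=\mathbb E[y_t\mid\lambda_{t-k},Y]$. By conditional independence, $\tilde y=\mathbb E[y_t\mid\lambda_{t-k},y_{1:t-1}]$. Take a second, primed copy of the labeled process that shares $Y$ and is independent of the first given $Y$. By Jensen's inequality,
$$
\mathbb E\|y_t^\star-\bar y_t\|^2\le\mathbb E\|\tilde y-\bar y_t\|^2=\tfrac12\,\mathbb E\langle\tilde y-\tilde y',\,y_t-y_t'\rangle .
$$
Given $Y$ and $\lambda_i$, the past and future of $\lambda_i$ remain independent, because $Y$ splits into a part of each. Suppose the two label sequences first agree at $i\in[t-k,t-1]$. Given $Y$ and both sequences up to $i$, the outputs $y_t$ and $y_t'$ have the same mean, so this event contributes zero.

The fourth moments of $y_t$ and $\tilde y$ are bounded by (5). Step 1 and Hölder's inequality therefore bound the remaining contribution by $Ce^{-ck}$. ∎

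### B. A Subpolynomial Dictionary

We call $z_t=y_{t-k:t}$ a *window*.

**Theorem 1 (Universal Dictionary).** For each $k\ge2$, there are
$$
N\le\exp\big(Ck^{1-1/(d+2)}\big)
$$
probability densities $\Phi_\pi$ on windows, depending only on $n,m,K,k$, with the following properties.

1. Under each $\Phi_\pi$, all outputs have norm at most $B=C\sqrt k$.
2. If Assumption 1 holds, $t>k$, and $(f_i,g_i)$ is constant on $[t-k,t]$, then the law of $z_t$ is within TV distance $2e^{-k}$ of a convex combination of the $\Phi_\pi$.
3. An SSM with $k+1$ layers computes all $\Phi_\pi(z_t)$ at time $t$. At time $t-1$, it computes all $\int\Phi_\pi(y_{t-k:t-1},y)\,dy$ and $\int y\,\Phi_\pi(y_{t-k:t-1},y)\,dy$. Its state dimension and work per step are at most $\exp(Ck^{1-1/(d+2)})$.

*Proof.* Give a label $(R_1,R_2,\ell)$ the weight $R_1^2+R_2^2+\sum_i\ell_i$. An *edge* is a triple $e=(\lambda,\eta,\lambda')$, and its weight $|e|$ is the sum of its three label weights. A *path* is a sequence of edges, each starting at the label where the previous one ends. Its *type* consists of its first label and its multiset of edges. The weight of a path or type is the total weight of its edges.

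**Step 1: Typical paths have weight $O(k)$.** Consider the path of the $k+1$ edges $(\lambda_i,\eta_i,\lambda_{i+1})$ behind $z_t$. By (5), the energy on $[t-k,t+1]$ is $O(k)$ except with probability $e^{-k}$. Since $R(a)^2\le R_0^2+4\|a\|^2$, the squared radii then sum to $O(k)$. Given such a trajectory, the sum of all counts is Poisson with mean $O(k)$. A Chernoff bound gives $W=Ck$ such that the path has weight at most $W$ except with probability $2e^{-k}$.

**Step 2: Paths of one type are equally likely.** The probability of a path is
$$
\mathbb P(\lambda_{t-k})\prod_{i=t-k}^tP(\eta_i,\lambda_{i+1}\mid\lambda_i),
$$
with the same kernel $P$ in every factor. It depends only on the type.

For each type $\pi$ of a path with $k+1$ edges and weight at most $W$, let $n_\pi$ be the number of paths of that type, and define
$$
\Phi_\pi(y_{0:k})=\frac1{n_\pi}\sum_{\text{paths of type }\pi}\ \prod_{i=0}^k\beta_{\eta_i}(y_i).
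$$
For every system, this is the conditional density of the window given the type. Step 1 now gives property 2. Property 1 holds with $B=\sqrt{mW}$.

**Step 3: Counting types.** We use the generating function bound for partitions. Partition counts play a similar role in universal coding [16].

An edge consists of six dyadic radii and $d$ counts. Summing over edges of weight at most $W$, for any $s>0$,
$$
\sum_e\exp(-s|e|)\le C(\log W)^6\,\frac{\exp(-s)}{(1-\exp(-s))^{d}}\le C(\log W)^6s^{-d}.
$$
The number of multisets of weight at most $W$ is at most $\exp(sW)\prod_e(1-\exp(-s|e|))^{-1}$. The logarithm of this bound is
$$
sW+\sum_{j\ge1}\frac1j\sum_e\exp(-js|e|)\le sW+C(\log W)^6s^{-d}.
$$
Taking $s=W^{-1/(d+1)}$ gives $CW^{d/(d+1)}(\log W)^6\le Ck^{1-1/(d+2)}$. There are only polynomially many labels of weight at most $W$, so the choice of first label does not affect the bound. The count also includes the types of shorter paths.

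**Step 4: The recurrence.** We use dynamic programming over transition counts, as in [12]. Let $h_t^j[\pi,\lambda']$ be the sum of $\prod_{i=1}^j\beta_{\eta_i}(y_{t-j+i})$ over paths of $j$ edges that have type $\pi$ and end at $\lambda'$. Removing the last edge gives
$$
h_t^j[\pi,\lambda']=\sum_{e=(\lambda,\eta,\lambda')\in\pi}\beta_\eta(y_t)\,h_{t-1}^{j-1}[\pi-e,\lambda], \tag{7}
$$
where the sum is over distinct edges. The constant $h^0[(\lambda,\emptyset),\lambda']$ equals $\mathbf 1\{\lambda=\lambda'\}$.

Equation (7) has the form (2), with gate zero and an input matrix selected by $y_t$. Moreover, $\Phi_\pi(z_t)=n_\pi^{-1}\sum_{\lambda'}h_t^{k+1}[\pi,\lambda']$. Replacing $\beta_\eta(y_t)$ in the last layer by $1$, or by the mean of $\beta_\eta$, gives the two integrals. Step 3 bounds the size and the work. ∎

The fixed coefficients are also cheap to compute. The numbers $n_\pi$ follow from (7) with every $\beta_\eta$ replaced by $1$. The normalizers and means of the $\beta_\eta$ reduce to $k^{O(1)}$ one-dimensional Gaussian moment integrals.

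### C. Fitting the Weights in Context

For weights $\theta\in\mathbb R_{\ge0}^N$, which need not sum to one, write $z=(Y,y)$ and define
$$
q_\theta=\sum_\pi\theta_\pi\Phi_\pi,\qquad
\psi_\theta(Y)=\frac{\int y\,q_\theta(Y,y)\,dy}{\int q_\theta(Y,y)\,dy},\qquad
r_\theta(z)=\Big(\frac{\theta_\pi\Phi_\pi(z)}{q_\theta(z)}\Big)_\pi ,
$$
with $0/0=0$. Thus $\|\psi_\theta\|\le B$, and $r_\theta$ is a probability vector wherever $q_\theta>0$.

Algorithm 1 is a sampled version of short-step interior-point path following [17]. Logarithmic barriers are used for the related portfolio problem in [18]. We use batches because each stage then needs only two running sums, which one layer of (2) can hold.

> **Algorithm 1: Weight Fitting**
>
> **Require:** $M$ windows, a large constant $C_0$, and $\gamma=1/(300\sqrt N)$.
>
> 1. Set $\mu=100$ and $\theta=100\cdot\mathbf 1$.
> 2. While at least $M_\mu=\lceil C_0N^2L/\mu\rceil$ unused windows remain:
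>    - Averaging over the next $M_\mu$ windows, form $\hat G=\operatorname{avg}(r_\theta)+\mu\mathbf 1-\theta$ and $\hat H=\operatorname{avg}(r_\theta r_\theta^\top)+\mu I$.
>    - Set $\delta=\hat H^{-1}\hat G$, with entries clipped to $[-\frac12,\frac12]$.
>    - Set $\theta\leftarrow\theta\odot(\mathbf 1+\delta)$ and $\mu\leftarrow(1-\gamma)\mu$.
> 3. Return $\theta$.

**Lemma 3.** Let $T\ge\max\{N,3\}$ and $1\le M\le64T$. Suppose the windows are i.i.d. with density $p=q_{\theta^*}$, where $\theta^*$ is a probability vector. Algorithm 1 has at most $C\sqrt NL$ stages. With probability at least $1-T^{-5}$, its output satisfies
$$
\|\psi_\theta-\psi_{\theta^*}\|_{L^2(p)}^2\le CB^2N^4L/M .
$$

*Proof.* Every completed stage has $\mu\ge1/M$, which bounds the number of stages. Write $r=r_\theta$ and $\epsilon=1/100$, and define
$$
G=\mathbb E_pr+\mu\mathbf 1-\theta,\qquad H=\mathbb E_prr^\top+\mu I .
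$$

**Step 1: Sampling error.** Condition on the earlier batches. The vector $\xi=H^{-1/2}r$ satisfies $\|\xi\|^2\le1/\mu$ and $\mathbb E\xi\xi^\top\preceq I$. Apply Bernstein's inequality to each $\xi_i$ with deviation $\epsilon\sqrt{\mu/N}/10$, and to each $\xi_i\xi_j$ with deviation $1/(10N)$. Each failure probability is at most $2\exp(-cM_\mu\mu/N^2)$. For large $C_0$, with probability at least $1-T^{-5}$, every stage therefore satisfies
$$
\|\hat G-G\|_{H^{-1}}\le\epsilon\sqrt\mu/10,\qquad 0.9H\preceq\hat H\preceq1.1H. \tag{8}
$$

**Step 2: An invariant.** We show that (8) maintains
$$
\|G\|_{H^{-1}}\le\epsilon\sqrt\mu. \tag{9}
$$
Initially $G=\mathbb E_pr$ and $\mu=100$, so (9) holds. Given (8) and (9), the unclipped step satisfies
$$
\|\delta\|_H\le\tfrac54\epsilon\sqrt\mu,\qquad\|G-H\delta\|_{H^{-1}}\le\tfrac14\epsilon\sqrt\mu .
$$
In particular, $\|\delta\|_\infty\le1/80$, and no clipping occurs.

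Let $D=I+\operatorname{diag}\delta$. Use a plus sign for quantities after the update of $\theta$ but before the update of $\mu$. Then $r^+=Dr/(1+r^\top\delta)$. The identity $1/(1+a)=1-a+a^2/(1+a)$ gives
$$
G^+=D(G-H\delta+H'\delta),\qquad
H'=\mathbb E_p\Big[\frac{r^\top\delta}{1+r^\top\delta}\,rr^\top\Big]+\mu\operatorname{diag}\Big(\frac{\delta_\pi}{1+\delta_\pi}\Big).
$$
We have $-H/79\preceq H'\preceq H/79$ and $H^+\succeq(80/81)^2DHD$. Hence
$$
\|G^+\|_{(H^+)^{-1}}\le\tfrac{81}{80}\big(\tfrac14+\tfrac5{4\cdot79}\big)\epsilon\sqrt\mu\le\tfrac13\epsilon\sqrt\mu .
$$
Decreasing $\mu$ subtracts $\gamma\mu\mathbf 1$ from $G^+$. This vector has $(H^+)^{-1}$-norm at most $\gamma\sqrt{\mu N}=\epsilon\sqrt\mu/3$. The new Hessian is at least $(1-\gamma)H^+$. The new value of $\|G\|_{H^{-1}}/\sqrt\mu$ is thus at most $2\epsilon/(3(1-\gamma))\le\epsilon$.

**Step 3: Accuracy of the density.** Put $q=q_\theta$ and define
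$$
v_\pi=\theta_\pi^*/\theta_\pi-1,\qquad V=\sum_\pi\theta_\pi^*/\theta_\pi,\qquad X=\int(p-q)^2/q .
$$
Then $r^\top v=p/q-1$ and $p/q\le V$. Direct calculation gives
$$
G^\top v=X+\mu(V-N),\qquad\|v\|_H^2\le VX+\mu(V+N)^2 .
$$
By (9),
$$
X+\mu(V-N)\le\epsilon\sqrt{\mu VX}+\epsilon\mu(V+N)\le\tfrac\epsilon2(X+\mu V)+\epsilon\mu(V+N),
$$
so $X\le2\mu N$. At termination, $M$ is less than the sum of all batch sizes, including the unfinished one. That sum is at most $CN^2L/(\gamma\mu)$. Hence $X\le CN^{7/2}L/M$.

**Step 4: Accuracy of the prediction.** Fix $Y$ with positive marginal density $p(Y)$. Then
$$
p(Y)(\psi_{\theta^*}-\psi_\theta)=\int(y-\psi_\theta)(p-q)\,dy,\qquad
q(Y)(\psi_{\theta^*}-\psi_\theta)=\int(y-\psi_{\theta^*})(p-q)\,dy .
$$
Multiplying the norms and applying Cauchy–Schwarz gives
$$
p(Y)q(Y)\|\psi_{\theta^*}-\psi_\theta\|^2\le4B^2\Big(\int|p-q|\,dy\Big)^2\le4B^2q(Y)\int\frac{(p-q)^2}q\,dy .
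$$
Divide by $q(Y)$ and integrate over $Y$. The result is at most $4B^2X$. ∎

### D. Filtering Performance Guarantee

**Theorem 2.** Fix $n,m,K$, and let $\Gamma$ be as in (1), with $C$ sufficiently large. For every $T\ge3$, there is an explicit SSM (2) with at most $\Gamma$ states and at most $\Gamma$ operations per step that has the following property. For every system satisfying Assumption 1, and all $1\le\tau\le t$ such that $(f_i,g_i)$ is constant for $t-\tau<i\le t$,
$$
\mathcal E_t\le\frac{\Gamma}{\min\{\tau,T\}} .
$$

*Proof.* For bounded $T$, the zero predictor suffices. Assume that $T$ is large. Choose $k=\lceil C_1L\rceil$ so that the errors in Lemma 2 and Theorem 1 are at most $T^{-6}$. Then $N\le T$.

**Step 1: The predictor.** To adapt to the unknown $\tau$, we compare estimates across time scales, in the spirit of Lepski's method [19]. Let
$$
J=\lceil\log_{64}T\rceil,\qquad\varepsilon_j^2=C_2B^2N^4L\,64^{-j}\quad(0\le j\le J),
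$$
with $C_2$ large. The *samples* are the windows $z_{3k},z_{6k},\dots$. Scale $j$ divides time into consecutive rounds of $6k\,64^j$ steps, each containing $2\cdot64^j$ samples. In each round it does the following.

1. It stores an *incumbent* $\theta'$, the last vector published by scale $j+1$ by the start of the round. If there is none, $\theta'=\mathbf 1$.
2. It runs Algorithm 1 on the first half of the samples, obtaining $\theta$.
3. It computes the average $\hat\Delta$ of $\|\psi_\theta-\psi_{\theta'}\|^2$ over the second half.
4. At the end of the round, it publishes $\theta'$ if $\hat\Delta\le9\varepsilon_j^2$, and $\theta$ otherwise.

The prediction is $\hat y_t=\psi_\theta(y_{t-k:t-1})$, where $\theta$ is the last vector published by scale $0$ before time $t-3k$. If there is none, the prediction is zero.

**Step 2: Realization as an SSM.** The lowest layers are a clock $h_t=h_{t-1}+1$ and the dictionary (7). Above them, place the scales in the order $J,\dots,0$. Each scale has, in order, a register for the incumbent, one accumulator per stage of Algorithm 1, an accumulator for $\hat\Delta$, and a publication register. A final register copies each publication of scale $0$ after $3k$ steps.

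Registers and accumulators have the form (2). Their gate is $0$ when they are overwritten or reset, and $1$ otherwise. The schedule does not depend on the data, so it is a function of the clock. The iterate $\theta$ used in a stage is a function of the completed accumulators below it. Thus every layer reads only lower layers.

Beyond the dictionary, the total size and work are polynomial in $N$ and $L$. Both totals are therefore at most $\Gamma$.

**Step 3: Reduction to independent samples.** If $\tau\le16k$, the trivial bound $\mathcal E_t\le CB^2$ suffices. Otherwise, let $j\le J$ be the largest index with $16k\,64^j<\tau$. Then
$$
64^j\ge\min\{\tau/(1024k),\,T\}. \tag{10}
$$
Let $\mathcal R_0$ be the round whose publication is used for $\hat y_t$. Let $\mathcal R_{i+1}$ be the round that supplied the incumbent of $\mathcal R_i$. The round $\mathcal R_j$ starts at most
$$
3k+12k\sum_{i\le j}64^i\le16k\,64^j
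$$
steps before $t$. Hence $\mathcal R_j,\dots,\mathcal R_0$ exist, are disjoint, and lie in the period of constant dynamics.

List their samples in time order, followed by $z_t$. The list has at most $CT$ entries. By Theorem 1, there is a mixture $p=q_{\theta^*}$ within $T^{-6}$ of the law of $z_t$.

For an entry $z_{t'}$, all earlier entries and the incumbent of $\mathcal R_j$ are functions of $y_{1:t'-3k}$. Each window is generated from its first label by the same kernel. Apply Lemma 2(b) with starting times $t'-2k$ and $t-2k$. It shows that the conditional law of $z_{t'}$, given these earlier variables, has expected TV distance at most $2T^{-6}$ from $p$.

Summing over the list, the joint law is within $CT^{-5}$ of a law $\mathbb P^*$ under which the entries are i.i.d. from $p$ and independent of that incumbent.

**Step 4: Selection among scales.** Work under $\mathbb P^*$, and measure the error of a vector $\theta$ by $\|\psi_\theta-\psi_{\theta^*}\|_{L^2(p)}$. In each round, let $\Delta=\|\psi_\theta-\psi_{\theta'}\|_{L^2(p)}^2$. The terms averaged in $\hat\Delta$ lie in $[0,4B^2]$.

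By Lemma 3 and Bernstein's inequality, with probability at least $1-CT^{-4}$, every round $\mathcal R_i$ with $i\le j$ fits a vector of error at most $\varepsilon_i$ and satisfies
$$
\Delta/2-\varepsilon_i^2\le\hat\Delta\le2\Delta+\varepsilon_i^2 .
$$
If $\mathcal R_j$ keeps its incumbent, then $\Delta\le20\varepsilon_j^2$. In either case it publishes a vector of error at most $6\varepsilon_j$.

In each later round $\mathcal R_i$, this incumbent has $\Delta\le(\varepsilon_i+6\varepsilon_j)^2\le4\varepsilon_i^2$, because $\varepsilon_j\le\varepsilon_i/8$. Hence $\hat\Delta\le9\varepsilon_i^2$, and the vector is passed on unchanged. With $\sigma_*^2=\mathbb E_p\|y-\psi_{\theta^*}(Y)\|^2$, we obtain
$$
\mathbb E^*\|y_t-\hat y_t\|^2\le\sigma_*^2+36\varepsilon_j^2+CB^2T^{-4}.
$$

**Step 5: Return to the true law.** We have $\mathbb P(\|y_t\|>B)\le T^{-6}$ and $\mathbb E\|y_t\|^4\le C$. Splitting on this event and using Step 3 gives
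$$
\mathbb E\|y_t-\hat y_t\|^2\le\mathbb E^*\|y_t-\hat y_t\|^2+CB^2T^{-3}.
$$
Let $\Pi$ be the projection onto the ball of radius $B$. Since $\psi_{\theta^*}$ is optimal under $p$,
$$
\sigma_*^2\le\mathbb E^*\|\Pi y_t-\Pi\bar y_t\|^2\le\mathbb E\|y_t-\bar y_t\|^2+4B^2T^{-6}\le\mathbb E\|y_t-y_t^\star\|^2+CB^2T^{-6}.
$$
The last inequality uses Lemma 2(a). Therefore $\mathcal E_t\le36\varepsilon_j^2+CB^2T^{-3}$, and (10) completes the proof. ∎

### E. The Statistical Limit for Log-Loss

We next determine the cost of not knowing the system when computation is unrestricted and the whole predictive law is scored. For a class $\mathcal F$ of time-invariant systems, define
$$
\mathrm{Reg}_T(\mathcal F)=\inf_q\sup_{\mathcal S\in\mathcal F}\mathrm{KL}(p_{\mathcal S}\,\|\,q),
$$
where $p_{\mathcal S}$ is the density of $y_{1:T}$. By the chain rule, this is the minimax cumulative excess log-loss relative to the optimal filter.

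Let $\mathcal F_K$ contain the time-invariant systems satisfying Assumption 1. For $\rho\in(0,1)$ and $L_g>0$, let $\mathcal C$ contain all time-invariant systems in which $f$ is $\rho$-Lipschitz, $g$ is $L_g$-Lipschitz, and both vanish at the origin.

**Theorem 3.** For all sufficiently large $T$,
$$
\mathrm{Reg}_T(\mathcal F_K)\le C(\log T)^{2n+m+1},\qquad \mathrm{Reg}_T(\mathcal C)\ge c(\log T)^{2n+m+1},
$$
where $c>0$ depends only on $n,m,\rho,L_g$.

For $\rho>0$, the class of [1] lies between $\mathcal C$ and some $\mathcal F_K$, so this is its exact order. The upper bound is a dynamical analogue of the entropy bounds for Gaussian mixtures [20]. Most of the work is in the lower bound. Its construction is motivated by the existence of curves that are not pluripolar [21]. Symbols introduced in this proof are local to it.

*Proof of the upper bound.* Apply Lemma 1 with $R_0=C\sqrt L$. By (5) and a Poisson tail bound, with probability at least $1-T^{-2}$, all labels up to time $T+1$ have both radii equal to $R_0$ and all counts at most $12R_0^2$. There are $S=O(L^n)$ such state labels and $A=O(L^m)$ such output labels. Let $p'\le p=p_{\mathcal S}$ be the part of the output density contributed by this event.

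Restrict (6) to these labels. Round each entry up to the next strictly larger multiple of $1/(TSA)$, and normalize the rows. No entry decreases by more than a factor $1+1/T$. With a uniform initial label, the resulting HMM has output density at least $p'/(eS)$.

The number of possible rounded arrays is at most $(TSA+1)^{S^2A}\le\exp(CL^{d+1})$. Let $q$ give half its mass uniformly to these HMMs and half to $\phi^{\otimes T}$.

Where $p\le2p'$, we have $\log(p/q)\le CL^{d+1}$. The complementary event has probability at most $2\int(p-p')\le2T^{-2}$. On it, the bound $p\le(2\pi)^{-mT/2}$ gives $\log(p/q)\le\log2+\frac12\sum_t\|y_t\|^2$. The right side has $L^2$ norm $O(T)$, so this event contributes $O(1)$. ∎

*Proof of the lower bound.* Let $\kappa=\min\{\rho,L_g\}/2$. Let $\mathbf A$ be $\kappa$ times the cyclic shift on $\mathbb R^n$, and let $\mathbf C=\kappa e_1e_1^\top\in\mathbb R^{m\times n}$. The linear system $(\mathbf A,\mathbf C)$ has stationary state covariance $\sigma^2I$, where $\sigma^2=1/(1-\kappa^2)$.

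Let $D=2^J$ be large, let $\Lambda$ be a large constant, and put
$$
x^\circ=\Lambda\sqrt D\,e_1,\qquad\nu^\circ=\Lambda\sqrt D/(\kappa\sigma^2).
$$
Until Step 4, constants depend only on $n,m,\rho,L_g$, and not on $\Lambda$.

**Step 1: A Lipschitz graph through a $d$-dimensional grid.** Let $\omega=2^{-d-2}$, and define the $D$-point Cantor set
$$
\mathcal K=\Big\{\sum_{i=1}^J\omega^ib_i:\ b_i\in\{0,1\}\Big\}.
$$
With $\kappa'=\kappa/(8\sqrt d)$, define the invertible map $\mathbf Ma=(\sum_{i=1}^d2^{i-1}a_i,\kappa'a_2,\dots,\kappa'a_d)$. For $a\in\mathcal K^d$, write
$$
\sqrt D\,\mathbf Ma=(\xi_a,F_a,G_a)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m .
$$
Suppose $a$ and $a'$ first differ at digit $i$. The first coordinates of $\mathbf Ma$ and $\mathbf Ma'$ differ by at least $\omega^i-2^d\omega^{i+1}/(1-\omega)\ge\omega^i/2$. Each other coordinate differs by at most $2\kappa'\omega^i$. Thus $\xi_a\mapsto(F_a,G_a)$ is $\kappa/2$-Lipschitz.

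Also, $\|\xi_a\|\le\sqrt D$ and $\|(F_a,G_a)\|\le\kappa\sqrt D/8$. Kirszbraun's extension theorem therefore gives a $\kappa/2$-Lipschitz extension $(F,G)$ that vanishes for $\|\xi\|\ge2\sqrt D$.

The points $\xi_a$ are $D^{-d-2}/2$-separated. For $\varepsilon=e^{-C_3D}$ with $C_3$ large, the bumps $\varphi_a(\xi)=\frac\kappa2(\varepsilon-\|\xi-\xi_a\|)_+$ have disjoint supports. For $\theta_a\in\{i2^{-D}:0\le i<2^D\}$, set
$$
G_\theta=G+e_1\sum_a\theta_a\varphi_a,\qquad f(x)=\mathbf Ax+F(x-x^\circ),\qquad g_\theta(x)=\mathbf Cx+G_\theta(x-x^\circ).
$$
This gives $2^{D^{d+1}}$ systems in $\mathcal C$, all with $\|(F,G_\theta)\|\le\sqrt D$.

**Step 2: A transform that separates the systems.** For $\zeta=(\zeta^x,\zeta^f,\zeta^g)\in\mathbb R^d$ and $\xi\sim\mathcal N(0,\sigma^2I)$, define
$$
\Psi_\theta(\zeta)=\mathbb E\exp\big(\zeta^x\cdot\xi+\zeta^f\cdot F(\xi)+(\zeta^g+\nu^\circ e_1)\cdot G_\theta(\xi)\big).
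$$
Use the test points $\zeta_j=\mathbf M^{-\top}j/\sqrt D$ for $j\in\{0,\dots,D-1\}^d$. They have norm at most $C\sqrt D$ and satisfy $\zeta_j\cdot(\xi_a,F_a,G_a)=j\cdot a$.

The matrix $V_{ja}=e^{j\cdot a}$ is the $d$-th tensor power of a Vandermonde matrix with nodes $e^b$, $b\in\mathcal K$. Exactly $D/2^i$ points of $\mathcal K$ first differ from a given $b$ at digit $i$, so
$$
\prod_{b'\ne b}|e^b-e^{b'}|\ge\prod_{i=1}^J(\omega^i/2)^{D/2^i}\ge(\omega^2/2)^D .
$$
Lagrange interpolation then gives $\|V^{-1}\|_{\infty\to\infty}\le e^{C_4D}$.

Integrating the derivative of $\Psi_\theta$ in each $\theta_a$ gives
$$
\Psi_\theta(\zeta_j)-\Psi_{\theta'}(\zeta_j)=(\nu^\circ+\zeta_j^g\cdot e_1)\sum_a\tilde V_{ja}\varpi_a,
$$
where
$$
\varpi_a=\int_{\theta_a'}^{\theta_a}\mathbb E\big[\varphi_a(\xi)\,e^{\nu^\circ(e_1\cdot G(\xi)+\vartheta\varphi_a(\xi))}\big]\,d\vartheta .
$$
Here $\tilde V_{ja}$ is an average of $e^{\zeta_j\cdot z}$ over points $z$ within $2\varepsilon$ of $(\xi_a,F_a,G_a)$. Therefore $\|\tilde V-V\|_{\infty\to\infty}\le\varepsilon e^{CD}\le\frac12e^{-C_4D}$ for a choice of $C_3$ that does not depend on $\Lambda$.

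If $\theta_a\ne\theta_a'$, then $|\varpi_a|\ge c\,2^{-D}\varepsilon^{n+1}e^{-C\Lambda D}$. For large $\Lambda$, the factor $\nu^\circ+\zeta_j^g\cdot e_1$ is at least one. Hence
$$
\max_j|\Psi_\theta(\zeta_j)-\Psi_{\theta'}(\zeta_j)|\ge e^{-C\Lambda D}\qquad(\theta\ne\theta'). \tag{11}
$$

**Step 3: The outputs reveal the transform.** Let $x_t$ and $\bar x_t$, $t\in\mathbb Z$, be the stationary solutions for $f$ and $\mathbf A$, driven by the same noise. Then $\|x_t-\bar x_t\|\le2\sqrt D$. For $\nu=(\nu_t)_{|t|\le n}$, define
$$
Z_\theta(\nu)=\mathbb E\,e^{\sum_t\nu_t\cdot g_\theta(x_t)},\qquad\bar Z(\nu)=\mathbb E\,e^{\sum_t\nu_t\cdot\mathbf C\bar x_t}\ge1 .
$$
Let $\mathbb E_\nu$ denote expectation after tilting by $e^{\sum_t\nu_t\cdot\mathbf C\bar x_t}/\bar Z$. The tilt preserves the Gaussian covariance of $\bar x$ and changes the mean of $\bar x_t$ to $\sum_i\operatorname{Cov}(\bar x_t,\mathbf C\bar x_i)\nu_i$. Moreover,
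$$
Z_\theta/\bar Z=\mathbb E_\nu e^\Delta,\qquad\Delta=\sum_t\nu_t\cdot\big(g_\theta(x_t)-\mathbf C\bar x_t\big).
$$

For a test point $\zeta$, choose $\nu$ so that
$$
\nu_0=\zeta^g+\nu^\circ e_1,\qquad\sum_{t=1}^n(\mathbf C\mathbf A^{t-1})^\top\nu_t=\zeta^f,\qquad\mathbb E_\nu\bar x_0=x^\circ+\sigma^2\zeta^x .
$$
Solve the second equation with $\nu_1,\dots,\nu_n$, and then the third with $\nu_{-n},\dots,\nu_{-1}$. Both are solvable because the cyclic shifts of $e_1$ span $\mathbb R^n$. The term $\nu^\circ e_1$ alone produces the mean $x^\circ$, so all other terms can be taken of norm $O(\sqrt D)$. It follows that $\|\mathbb E_\nu\bar x_t\|\le(\Lambda/2+C)\sqrt D$ for every $t\ne0$.

Now let $\tilde x_t$ and $\tilde s_t$ be the state and noiseless output when the perturbation $(F,G_\theta)$ acts only at time $0$. With $\xi=\bar x_0-x^\circ$,
$$
\tilde x_t=\bar x_t+\mathbf 1\{t\ge1\}\mathbf A^{t-1}F(\xi),\qquad\tilde s_t=\mathbf C\tilde x_t+\mathbf 1\{t=0\}G_\theta(\xi).
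$$
The corresponding exponent is $\tilde\Delta=\zeta^f\cdot F(\xi)+\nu_0\cdot G_\theta(\xi)$. Under the tilt, $\xi\sim\mathcal N(\sigma^2\zeta^x,\sigma^2I)$, so
$$
\mathbb E_\nu e^{\tilde\Delta}=e^{-\sigma^2\|\zeta^x\|^2/2}\,\Psi_\theta(\zeta).
$$

Let $I_t$ indicate that $t\ne0$ and $\|\tilde x_t-x^\circ\|\le2\sqrt D$. This forces $\|\bar x_t\|\ge(\Lambda-3)\sqrt D$, so $\mathbb E_\nu I_t\le e^{-c\Lambda^2D}$ for large $\Lambda$. The Lipschitz bounds give
$$
\|x_{t+1}-\tilde x_{t+1}\|\le\rho\|x_t-\tilde x_t\|+\sqrt D\,I_t,\qquad\|g_\theta(x_t)-\tilde s_t\|\le L_g\|x_t-\tilde x_t\|+\sqrt D\,I_t .
$$
Iterating from $-\infty$ gives $\mathbb E_\nu|\Delta-\tilde\Delta|\le C\Lambda De^{-c\Lambda^2D}$. Since $|\Delta|,|\tilde\Delta|\le C\Lambda D$,
$$
\big|Z_\theta/\bar Z-e^{-\sigma^2\|\zeta^x\|^2/2}\,\Psi_\theta(\zeta)\big|\le e^{C\Lambda D-c\Lambda^2D}.
$$
Fix $\Lambda$ so large that this error is negligible compared with the separation in (11), even after multiplication by $e^{-\sigma^2\|\zeta^x\|^2/2}$. Any two systems then differ by at least $e^{-C\Lambda D}$ in one of the $D^d$ moments $Z_\theta(\nu)$.

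**Step 4: Identification from one trajectory.** Constants may now depend on $\Lambda$. The statistic
$$
U_t=\exp\Big(\sum_{|i|\le n}\nu_i\cdot y_{t+i}-\|\nu\|^2/2\Big)
$$
has stationary mean $Z_\theta(\nu)$. Solutions that are stationary or started at zero satisfy $\|x_t\|\le\sum_{i\le t}\rho^{t-i}\|w_i\|$. If two such solutions share their noise from time $t-h$ on, with $h\ge n$, contraction and Gaussian moment bounds give $\|U_t-U_t'\|_{L^2}\le e^{CD}\rho^h$.

Comparison with the stationary solution bounds the bias of $U_t$ by $e^{CD}\rho^t$. For $t>t'+2n$, compare with the solution restarted at zero at time $t'+n$. Its statistic is independent of $U_{t'}$, so $|\operatorname{Cov}(U_{t'},U_t)|\le e^{CD}\rho^{t-t'}$. The remaining covariances are at most $e^{CD}$.

The average of $U_t$ over $n<t\le T-n$ therefore has mean-squared error at most $e^{CD}/T$. If $T\ge e^{C_5D}$ with $C_5$ large, Chebyshev's inequality and a union bound identify $\theta$ with probability at least $1/2$. For uniform $\theta$, Fano's inequality gives
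$$
\mathrm{Reg}_T(\mathcal C)\ge I(\theta;y_{1:T})\ge\big(\tfrac12D^{d+1}-1\big)\log2 .
$$
Take $D$ to be the largest power of two below $L/C_5$. ∎

## IV. CONSEQUENCES FOR ONLINE PREDICTION

We report no numerical experiments. Instead, we state what Theorem 2 gives for nonlinear versions of three settings tested in [1].

### A. Time-Invariant Setting

Taking $\tau=t$ gives $T^{-1}\sum_{t\le T}\mathcal E_t\le\Gamma(1+\log T)/T$. This holds for every distribution over systems satisfying Assumption 1 with a common $K$. Thus, in any model class containing our SSM, the best model under squared loss is within $T^{-1+o(1)}$ of the optimal filter. The construction uses no training systems, so its guarantee is unaffected by distribution shift within the class.

The rate is optimal up to $\Gamma$. Take $f=0$ and $g(x)=\pm\epsilon|x^{(1)}|e_1$. The outputs are i.i.d., with means $\pm\epsilon\sqrt{2/\pi}\,e_1$ and KL divergence at most $2\epsilon^2$ per step. With $\epsilon=c/\sqrt t$, Le Cam's two-point method shows that every predictor has $\mathcal E_t\ge c'/t$ on one of these systems.

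### B. Switching Dynamics

Suppose the dynamics switch $S$ times before $T$, and the switched system satisfies Assumption 1. Summing over the constant segments gives
$$
\sum_{t\le T}\mathcal E_t\le(S+1)\,\Gamma\,(1+\log T).
$$
The SSM is told neither $S$ nor the switch times. The benchmark knows both, as well as every model.

### C. Length Generalization

For a time-invariant system, the same SSM satisfies $\mathcal E_t\le\Gamma/T$ for all $t\ge T$. Equivalently, a model with $\varepsilon^{-o(1)}$ states reaches excess risk $\varepsilon$ after $\varepsilon^{-1-o(1)}$ observations and maintains it indefinitely.

## V. CONCLUSIONS AND FUTURE WORK

A selective SSM of subpolynomial size can learn in context to predict like the optimal filter of any stable nonlinear system of the form (3). It does so at a nearly parametric rate, recovers from switches at the same rate, and remains accurate at every later time.

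The result is asymptotic in $T$ for fixed $n,m,K$, and its constants are large. It uses nondegenerate white Gaussian noise, so it does not cover the colored-noise experiment of [1]. The model is constructed rather than trained, and we make no claim about a single layer or about gradient descent.

It remains open whether a polynomial-time predictor can reduce $\Gamma$ to a polylogarithmic factor. Theorem 3 fixes the statistical exponent for log-loss, but we have not determined it for squared loss.
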